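# Minimum Input Selection for Structural Controllability When Entries Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smallest set of state variables whose actuation makes $\dot x=Ax$ structurally controllable can be found by bipartite matching. It is only guaranteed to work after the nonzero entries of the $n\times n$ matrix $A$ are perturbed. We ask how far this guarantee can be strengthened when entries are known.

Suppose that all entries are known and that one of the smallest such sets controls $A$ itself. For every fixed $\epsilon>0$ it is NP-hard to find one whose controllable subspace has dimension above $\epsilon n$, even for 0/1 matrices. Dimension $\Omega(n/\log n)$ can be reached in quasi-polynomial time, and the exponent of the logarithm is optimal unless NP has quasi-polynomial algorithms.

If only diagonal entries are known, one can ask to leave as many of them unperturbed as possible with a given number of inputs. We approximate this within a factor $1/2-\epsilon$ in polynomial time and show that a factor $1-1/\mathrm e+\epsilon$ is NP-hard.

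## 1 Introduction

We study the choice of a few actuated variables in a large linear system. Given
$$\dot x=Ax,\qquad A\in\mathbb R^{n\times n},$$
one wants a small set $I\subseteq\{1,\dots,n\}$ for which
$$\dot x=Ax+B(I)u \tag{1}$$
is controllable. Here $B(I)$ is diagonal, with ones in the positions of $I$ and zeros elsewhere.

Minimizing $|I|$ is NP-hard [2]. Olshevsky [1] therefore considered the relaxation in which (1) need only be controllable after an arbitrarily small perturbation of the nonzero entries of $A$. He solved it in $O(n+m\sqrt n)$ operations for a matrix with $m$ nonzero entries, even when some variables may not be actuated.

The relaxation suits systems whose entries are uncertain. Often, however, some entries are known: couplings may be equal by design, or the nodes may be standard devices with specified time constants. The relaxed problem can have many optimal solutions, and they can behave very differently on the true system. It is natural to hope that the known values can be used to pick a good one. We determine how far this is possible.

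### 1.1 Previous work and the results of this paper

The running time in [1] can no longer be improved by much. Assadi, Khanna, Li and Preciado [7] showed that the problem is equivalent to bipartite matching, which can now be solved in almost linear time [8]. What remains is the quality of the selected set.

The basic measure of quality is the dimension of the controllable subspace of (1), a monotone submodular function of $I$. If some $b$ variables control $A$, the greedy algorithm finds $b$ variables that reach dimension $(1-1/\mathrm e)n$ [2, 11]. Its output need not be structurally controllable, in which case no perturbation of the nonzero entries repairs it.

Clark, Alomair, Bushnell and Poovendran [9] proposed maximizing a submodular measure subject to structural controllability. They obtained the factor $1-1/\mathrm e$ for a continuous relaxation, and for the discrete problem on strongly connected networks. Greedy methods under the same constraint are studied in [10].

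Our first result is that **on general networks no constant factor is possible unless P = NP**. This holds for adjacency matrices of unweighted digraphs. It holds when one of the optimal structural solutions controls the whole system, and when $n^{1-\delta}$ additional inputs are allowed. For quasi-polynomial algorithms the attainable fraction is $(\log n)^{-1+o(1)}$, unless all of NP can be solved in quasi-polynomial time.

Our second result is that this obstruction disappears when only self-dynamics are known and the couplings are free. Suppose that some $b$ variables control such a system with $k$ nonzero diagonal entries held fixed. We find, in polynomial time, $b$ variables that control it after at most $(1/2+\epsilon)k$ of these entries are perturbed. Reducing this to $(1/\mathrm e-\epsilon)k$ is NP-hard. The constant $1/\mathrm e$ is attained, in expectation, on acyclic networks. We do not close the gap between $1/\mathrm e$ and $1/2$ in general.

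### 1.2 Overview of the literature

Structural controllability is due to Lin [3] and to Shields and Pearson [4]. Its use for input selection was developed in [5, 6, 1]; see [23] for a recent survey. Controllability tests for matrices with both fixed and free entries appear in [19, 20]. The effect of self-dynamics on the number of control signals is studied in [21, 22].

Several of our tools are borrowed.

- Encoding a covering problem in the supports of left eigenvectors is the idea of [2].
- Lemma 4.1 adapts the recursive construction of Halperin and Krauthgamer [12], with tests in the style of Lund and Yannakakis [25]. Chekuri and Pál [13] observed that [12] makes covering by paths hard to approximate. We include a proof because we need instances in which everything can be covered.
- Section 4.2 combines the algorithm of [13] with exponential prices, as in [24].
- The local search in Section 5 follows the style of Lee, Sviridenko and Vondrák [14].

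We also recall an announcement by Chekuri, Rohwedder, Singer, Vondrák and Zenklusen relating submodular maximization over perfect matchings to the problem of [13]. We could not check it and use nothing from it. We claim no novelty for the purely combinatorial statements of Section 4.

The new ingredients are the realization of these instances by unweighted networks (Proposition 3.3), and the method of Section 5.2 for avoiding them when only the diagonal is known.

## 2 Problem statement and results

We are given a rational matrix $A$ and a set $F$ of forbidden variables. Let $\rho(I)$ be the dimension of the controllable subspace of (1). That subspace is the sum of the subspaces obtained from the individual elements of $I$, so $\rho$ is monotone and submodular.

Call $I$ *admissible* if $I\cap F=\emptyset$ and $(A',B(I))$ is controllable for some real $A'$ that vanishes wherever $A$ does. Let $b(A)$ be the least size of an admissible set. The algorithm of [1] computes $b(A)$ or reports that no admissible set exists, and we assume that one does. Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

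**Theorem 2.1.** *Fix $\delta\in(0,1)$. For a 0/1 matrix $A$ with zero diagonal, and $F=\emptyset$, consider the task of distinguishing the following cases.*

- *(Y) Some set $I$ of size $b(A)$ has $\rho(I)=n$.*
- *(N) Every admissible $I$ with $|I|\le b(A)+n^{1-\delta}$ has $\rho(I)\le\epsilon n$.*

*The task is NP-hard for every constant $\epsilon\in(0,1)$. For $\epsilon=(\log n)^{-(1-\delta)}$ it has no deterministic quasi-polynomial algorithm, unless every problem in NP has one.*

The allowance $n^{1-\delta}$ cannot be replaced by $\lceil\eta\, b(A)\rceil$ for a fixed $\eta>0$ and all $\epsilon$. In case (Y), adding that many variables greedily to any smallest admissible set gives $\rho\ge(1-\mathrm e^{-\eta})n$ [11]. The exponent of the logarithm is also sharp.

**Theorem 2.2.** *Given $A$, $F$ and $b\ge b(A)$, a deterministic quasi-polynomial algorithm finds an admissible $I$ with $|I|\le b$ such that $\rho(I)=\Omega(\rho(I^*)/\log n)$ for every admissible $I^*$ with $|I^*|\le b$.*

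Now suppose that only the diagonal entries indexed by a set $K\subseteq\{i:A_{ii}\ne0\}$ are known, and put $k=|K|$. For $R\subseteq K$, let $\rho_R(I)$ be the largest controllable dimension of $(A',B(I))$ over real matrices $A'$ that vanish wherever $A$ does and satisfy $A'_{ii}=A_{ii}$ for $i\in R$. Almost every such $A'$ attains the maximum. For admissible $I$ define
$$f(I)=\max\{|R|:\ R\subseteq K,\ \rho_R(I)=n\}.$$
This is the number of known entries that can be left unperturbed. We will see that $\rho_K(I)=n-k+f(I)$. Thus $k-f(I)$ is also the number of uncontrollable dimensions when no known entry is perturbed.

**Theorem 2.3.** *Fix a sufficiently small $\epsilon>0$.*

1. *It is NP-hard to distinguish instances in which some admissible set of size $b(A)$ has $f=k$ from instances in which all such sets have $f\le(1-1/\mathrm e+\epsilon)k$. This holds with $F=\emptyset$, for networks that are acyclic apart from self-loops.*
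2. *Given any $A$, $F$, $K$ and $b\ge b(A)$, a deterministic polynomial-time algorithm finds an admissible $I$ with $|I|\le b$ such that $f(I)\ge(1/2-\epsilon)f(I^*)$ for every admissible $I^*$ with $|I^*|\le b$.*

Section 3 translates these questions into questions about matchings. Section 4 proves Theorems 2.1 and 2.2, and Section 5 proves Theorem 2.3.

## 3 Combinatorial reformulations

The graph $G(A)$ has an arc $i\to j$ when $A_{ji}\ne0$. A *source* is a strongly connected component that no arc enters. The *splitting* is the bipartite graph with an edge $(i_{\rm src},j_{\rm dst})$ for each arc $i\to j$. We call the nodes $j_{\rm dst}$ *destinations*.

**Theorem 3.1** ([3, 4, 5]; see [1]). *A set $I$ disjoint from $F$ is admissible if and only if*

1. *$I$ meets every source, and*
2. *some matching in the splitting covers $v_{\rm dst}$ for every $v\notin I$.*

Admissible sets of bounded size can be described by perfect matchings.

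**Proposition 3.2.** *For $b(A)\le b\le n$ one can construct a bipartite graph with $n+b$ vertices on each side, with some edges labelled by variables, such that the label sets of its perfect matchings are exactly the admissible sets of size at most $b$.*

*Proof.* Let there be $l$ sources. To the left side of the splitting add one vertex for each source $S$, joined to the destinations of $S\setminus F$. Also add $b-l$ spare vertices, joined to all destinations outside $F$. Label each new edge by its destination. To the right side add $b$ dummy vertices, joined to all spare vertices and all $v_{\rm src}$.

The labels of a perfect matching satisfy both conditions of Theorem 3.1. Conversely, given an admissible $I$ with $|I|\le b$, match one element of $I$ in each source to the vertex of that source, and the rest of $I$ to spare vertices. Match the other destinations by condition 2. Exactly $b$ left vertices remain, and they go to the dummies. ∎

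In the other direction, every covering problem over perfect matchings is realized by an unweighted network.

**Proposition 3.3.** *Let $\Gamma$ be a bipartite multigraph with $b$ vertices on each side, edge set $E$, and at least one perfect matching. Let $E_u\subseteq E$, $u\in U$, be nonempty sets, and let $p_u\ge5$ be distinct primes. There is an explicit 0/1 matrix $A$ with zero diagonal, of order $n=2|E|+b+\sum_u p_u$, with the following properties for $F=\emptyset$.*

1. *$b(A)=b$, and the admissible sets of size $b$ are in bijection with the perfect matchings $M$ of $\Gamma$. Write $I_M$ for the set corresponding to $M$.*
2. *$\rho(I_M)\le n-\sum_{u:\,M\cap E_u=\emptyset}(p_u-1)$.*
3. *If $M$ meets every $E_u$, then $\rho(I_M)=n$.*

*Proof.* The network has three kinds of parts.

- A left vertex of $\Gamma$ with edges $e_1,\dots,e_d$ becomes the directed cycle $e_1^-\to e_1^+\to e_2^-\to\dots\to e_d^+\to e_1^-$.
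- A right vertex becomes a node $z$, with an arc $e^-\to z$ for each edge $e$ at that vertex.
- Each $u$ becomes a block of $p_u$ nodes with matrix $G_u=\mathbf 1\mathbf 1^T-\mathrm{Id}-P_u$, where $P_u$ is the cyclic shift.

Let $a$ be the first unit vector of block $u$. For $e\in E_u$, the part of column $e^+$ of $A$ lying in this block is $G_ua$, and the part of column $e^-$ is $\mathbf 1-a$. Both are 0/1 vectors. There are no other arcs.

*Property 1.* The sources are the $b$ cycles, so an admissible set of size $b$ has one node in each cycle and no other node. A node $z$ must be matched from some $e^-$. Since $e^-$ is the only in-neighbor of $e^+$, this forces $e^+\in I$. The $b$ nodes $z$ give $b$ distinct edges in this way. Hence $I=I_M:=\{e^+:e\in M\}$ for a perfect matching $M$.

Conversely, $I_M$ is admissible. Match each $z$ as above, the cycle nodes outside $I_M$ from their predecessors, and each block by $P_u^2$.

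*Property 2.* The eigenvalues of $G_u$ are $p_u-2$ and the numbers $-1-\zeta$, where $\zeta$ is a primitive $p_u$-th root of unity. For $\mu=-1-\zeta$, the left eigenvector $\eta$ of $G_u$ is a Fourier vector. It satisfies $\eta\mathbf 1=0$, and we normalize it by $\eta a=1$.

Extend $\eta$ to a row vector $y$ with $y_{e^+}=1$ for $e\in E_u$ and zeros elsewhere. For $e\in E_u$,
$$(yA)_{e^+}=\eta G_ua=\mu,\qquad (yA)_{e^-}=1+\eta(\mathbf 1-a)=0 .$$
On block $u$ we get $\mu\eta$, and all other coordinates vanish. So $yA=\mu y$. If $M$ misses $E_u$, these $p_u-1$ eigenvectors vanish on $I_M$ and annihilate the controllable subspace. The eigenvectors obtained from all such $u$ are linearly independent.

*Property 3.* By the Popov–Belevitch–Hautus test, we must show that no left eigenvector vanishes on $I_M$. The matrix $A$ is block triangular. Its eigenvalues are those of the $G_u$, together with $0$ and roots of unity. Since the $p_u$ are distinct primes exceeding $3$, we have $|1+\zeta|\notin\{0,1\}$, and each eigenvalue of each $G_u$ is simple in $A$.

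For $-1-\zeta$, the eigenvector found above is nonzero at $e^+$ for $e\in M\cap E_u$.

For $\mu=p_u-2$, the eigenvector equals $\mathbf 1^T$ on block $u$. On the cycles it equals $h\sum_{j\ge0}C^j\mu^{-j-1}$, where $C$ is the permutation matrix of the cycles and $h\ge0$ counts arcs into the block. It is therefore positive at the same node $e^+$.

For any other eigenvalue $\mu$, let $yA=\mu y$ with $y$ vanishing on $I_M$. Then $y$ vanishes on all blocks.

- If $\mu\ne0$, column $z$ gives $y_z=0$. Consecutive coordinates on a cycle then differ by the factor $\mu$. Each cycle meets $I_M$, so $y=0$.
- If $\mu=0$, the columns $e^+$ show that $y$ vanishes on all nodes $e^-$. Column $e^-$ gives $y_{e^+}=-y_z$, where $z$ is the right end of $e$. Every $z$ has an edge in $M$, so again $y=0$. ∎

We turn to known diagonal entries. Add to the splitting the *loop* $(v_{\rm src},v_{\rm dst})$ for every $v$ that lacks it. Also add an *input vertex* $v$ joined to $v_{\rm dst}$. An *$I$-assignment* is a matching that covers all destinations and uses only input vertices from $I$.

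For each known value $\lambda$, put $K_\lambda=\{i\in K:A_{ii}=\lambda\}$. The *$\lambda$-cost* of a matching is the number of its loops at nodes of $K_\lambda$. Let $d_\lambda(I)$ be the least $\lambda$-cost of an $I$-assignment.

**Proposition 3.4.** *If $I$ is admissible, then $f(I)=k-\sum_\lambda d_\lambda(I)$ and $\rho_K(I)=n-k+f(I)$.*

*Proof.* Fix $R\subseteq K$. Let $A_R$ be obtained from $A$ by replacing all nonzero entries, except the diagonal entries indexed by $R$, with distinct indeterminates $t$. Let $\psi\in\mathbb Q(t)[s]$ be the monic greatest common divisor of the $n\times n$ minors of $[\,s\,\mathrm{Id}-A_R,\ B(I)\,]$. The cokernel of this matrix is the state space modulo the controllable subspace. Hence $\rho_R(I)=n-\deg\psi$.

The terms of the minors correspond to $I$-assignments. Within one minor, different assignments have different monomials in the off-diagonal indeterminates, so they cannot cancel.

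We claim that $\psi$ does not depend on $t$. It divides the monic polynomial $\det(s\,\mathrm{Id}-A_R)$, so $\psi\in\mathbb Q[t][s]$ by Gauss's lemma. Being monic, it divides every minor in that ring.

Given a node $v$, take a simple path to $v$ from some $i\in I$. The path, the input vertex $i$, and the loops off the path form an assignment that avoids $v_{\rm src}$. The corresponding minor is nonzero and contains no indeterminate of column $v$. Therefore $\psi$ contains none either. This proves the claim.

Setting $t=0$ shows that each root of $\psi$ is zero or a known value. By the absence of cancellation, the multiplicity of $\lambda$ is the least number of loops with diagonal entry identically $\lambda$ in an $I$-assignment. For $\lambda=0$ this number is zero, by Theorem 3.1.

Taking $R=K$ gives $\rho_K(I)=n-\sum_\lambda d_\lambda(I)$. In general, $\rho_R(I)=n$ exactly when, for each $\lambda$, some assignment avoids the loops at $R\cap K_\lambda$. The largest such $R$ omits $d_\lambda(I)$ nodes from each $K_\lambda$. ∎

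## 4 Choosing inputs when every entry is known

### 4.1 The lower bound

We use the hardness of Label Cover [17, 18]. An instance consists of a bipartite multigraph on $V\cup W$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling $\ell$ satisfies the edge $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$.

For every integer $H\ge2$, a 3-CNF formula of length $N$ can be converted into such an instance in time $N^{O(\log H)}$. If the formula is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than a fraction $1/H$ of the edges.

**Lemma 4.1.** *Let $\theta=(18+16\ln H)/H$. In time $N^{O(H\log H)}$ one can construct $\Gamma$ and $(E_u)_{u\in U}$ as in Proposition 3.3 with the following property. If the formula is satisfiable, some perfect matching meets every $E_u$. Otherwise every perfect matching meets at most $\theta|U|$ of them.*

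*Proof.* Identify the labels with distinct nonzero vectors of $\mathbb F_2^d$, where $2^d=O(|\Sigma|)$. A *test* is a pair $(e,\xi)$, with $e=(v,w)$ an edge and $\xi\in\mathbb F_2^d$. The vertex–label pairs that *pass* this test are
$$(v,a)\ \text{ with }\langle\xi,\pi_e(a)\rangle=0,\qquad (w,a)\ \text{ with }\langle\xi,a\rangle=1 .$$
For every $a$, exactly one of $(v,a)$ and $(w,\pi_e(a))$ passes.

Define acyclic digraphs $D_h$, each with a start and an end. The graph $D_0$ is a single arc. The graph $D_h$ has one stage for each $x\in V\cup W$, and the stages are placed in series. The stage of $x$ consists of copies of $D_{h-1}$ in parallel, one for each label.

A path through a copy of $D_h$ with $h\ge1$ thus selects a labelling. The arcs of $D_H$ are indexed by sequences $(x_1,a_1),\dots,(x_H,a_H)$.

Let $U$ be the set of sequences of $H$ tests. Let $E_u$ consist of the arcs whose $h$-th pair passes the $h$-th test of $u$ for every $h$. This set is nonempty.

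The graph $\Gamma$ has a left copy of every vertex of $D_H$ except the end, and a right copy of every vertex except the start. Its edges are the arcs of $D_H$, together with an edge joining the two copies of each internal vertex. Because $D_H$ is acyclic, the perfect matchings of $\Gamma$ correspond to the paths from start to end.

If the formula is satisfiable, use a labelling that satisfies every edge in all copies. The resulting path meets every $E_u$.

Suppose the formula is unsatisfiable. Fix a path and choose $u$ uniformly at random. Let $Z_h$ count the copies of $D_{H-h}$ that the path traverses and whose index sequences pass the first $h$ tests. Then $Z_0=1$, and the path meets $E_u$ exactly when $Z_H\ge1$.

Condition on the first $h$ tests. Let $\ell_1,\dots,\ell_Z$ be the labellings selected in the $Z=Z_h$ surviving copies. For the next test $(e,\xi)$, write $\chi(a)=(-1)^{\langle\xi,a\rangle}$. Then
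$$Z_{h+1}=Z+\frac12\sum_{j=1}^Z\Big(\chi\big(\pi_e(\ell_j(v))\big)-\chi\big(\ell_j(w)\big)\Big).$$
So $0\le Z_{h+1}\le2Z$, and the conditional mean of $Z_{h+1}$ is $Z$.

The functions $\chi(a)$ of $\xi$ are orthonormal. Moreover, $\pi_e(\ell_j(v))=\ell_{j'}(w)$ has probability at most $1/H$ over $e$, since we may use $\ell_j$ on $V$ and $\ell_{j'}$ on $W$. The conditional variance therefore satisfies
$$\operatorname{Var}Z_{h+1}\ge\tfrac14\left(2Z-2Z^2/H\right).$$
This is at least $Z/4$ when $Z\le H/2$.

Let $g(z)=z\ln(\mathrm eH/z)$ on $[0,H]$ and $g(z)=H$ for $z>H$. This function is nonnegative and concave, so its conditional expectation never increases. If $1\le Z\le H/2$, then $g''\le-1/(2Z)$ on $(0,2Z)$, and
$$\mathbb E\,g(Z_{h+1})\le g(Z)-\frac{\operatorname{Var}Z_{h+1}}{4Z}\le g(Z)-\frac1{16}.$$
Summing over $h$ gives
$$\sum_{h=0}^{H-1}\Pr[1\le Z_h\le H/2]\le16\,g(1)=16(1+\ln H).$$
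Zero is absorbing and $\mathbb EZ_h=1$. Hence, for each $h$,
$$\Pr[Z_H\ge1]\le\Pr[1\le Z_h\le H/2]+2/H.$$
Averaging over $h$ completes the proof. ∎

*Proof of Theorem 2.1.* Take $H$ large enough that $\theta<1$, and apply Proposition 3.3 to the output of Lemma 4.1. Put $n_0=2|E|+b$. Choose the primes in an interval $[q,2q]$ with $q\ge\max\{5,(n_0+1)/\theta\}$. By the prime number theorem, $q$ can be polynomial in $n_0$, $|U|$ and $H$.

The resulting matrix has order $n_1\ge q|U|$. If the formula is satisfiable, $b$ inputs control it. Otherwise every admissible set of size $b$ has
$$\rho\le n_0+|U|+2q\theta|U|\le3\theta n_1 .$$

Let $A$ be the direct sum of $t=\lceil(n_1/\theta)^{1/\delta}\rceil$ copies of this matrix. Then $n=tn_1$, $b(A)=tb$, and $n^{1-\delta}\le\theta t$. A satisfiable formula gives case (Y).

An admissible set has at least $b$ nodes in each copy. If its size is at most $b(A)+n^{1-\delta}$, then at most $\theta t$ copies receive more than $b$. Since $\rho$ is additive over the copies, an unsatisfiable formula gives $\rho\le4\theta n$.

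For constant $\epsilon$, choose a constant $H$ with $4\theta\le\epsilon$. The reduction is then polynomial.

For the second assertion take $H=\lceil(\log N)^{1/\delta}\rceil$. The reduction is quasi-polynomial, with $\log n=O(H^{1+\delta}\log H)$. Thus $(\log n)^{1-\delta}=O(H^{1-\delta^2}\log H)$, which is less than $1/(4\theta)$ for large $N$. ∎

### 4.2 An algorithm that nearly attains the bound

We use the following theorem of Chekuri and Pál [13]. The input is a digraph on $\nu$ vertices with nonnegative integer lengths, two endpoints, and a budget $L\ge2$. There is also an oracle for a monotone submodular reward on vertex sets, with polynomially bounded integer values. In time $(\nu\log L)^{O(\log\nu)}$ one can find a walk between the endpoints, of length at most $L$, whose reward is $\Omega(1/\log\nu)$ times the best possible.

*Proof of Theorem 2.2.* We may assume $b\le n$. Take the graph of Proposition 3.2. For an edge set $X$, let $g(X)$ be the value of $\rho$ on its labels. Let $M^*$ be a perfect matching of largest value $g^*$.

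Fix any perfect matching $M_0$. Direct its edges from right to left and all other edges from left to right. The simple directed cycles are then the $M_0$-alternating cycles.

We maintain an edge set $X$, initially $M_0$, and a price on each vertex, initially $1$. The *gain* of a cycle $C$ is $g(X\cup C)-g(X)$. Its *price* is the sum of the prices of its vertices.

We can find a simple cycle whose ratio of gain to price is within a factor $\alpha=O(\log n)$ of the best. Subdivide the edges so that rewards sit on vertices, and use prices as lengths. Apply [13] to closed walks from every vertex, with every power of two up to twice the total price as the budget. Split the walks into simple cycles. Gains are subadditive and prices additive, so some cycle of each walk has at least the ratio of that walk.

The algorithm repeatedly finds such a cycle, adds it to $X$, and doubles the prices of its vertices. It stops when the gain is zero. There are at most $n$ rounds, so prices have $O(n)$ bits.

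After each round, let $\Lambda$ be the largest number of chosen cycles through one vertex. Start with $\Lambda$ copies of $M_0$. For each chosen cycle $C$, remove one copy of $C\cap M_0$ and add $C\setminus M_0$. The result is a $\Lambda$-regular bipartite multigraph, so it splits into $\Lambda$ perfect matchings. Together with $M_0$ they cover $X$. Hence one of these $\Lambda+1$ matchings has value at least $g(X)/(\Lambda+1)$. The algorithm returns the best matching seen, including $M_0$.

Let $Y$ be the total price. While $g(X)<g^*/2$, the cycles of $M_0\triangle M^*$ have total gain above $g^*/2$. They are disjoint, so their total price is at most $Y$. A round with gain $\Delta$ therefore multiplies $Y$ by at most $1+2\alpha\Delta/g^*$.

Each gain is at most $g^*$, since $M_0\triangle C$ is a perfect matching. When $g(X)$ first reaches $g^*/2$, the gains thus sum to at most $3g^*/2$, and
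$$2^\Lambda\le Y\le4n\,\mathrm e^{3\alpha}.$$
At that moment $\Lambda=O(\log n)$, which proves the theorem. ∎

## 5 Choosing inputs when diagonal entries are known

### 5.1 The lower bound

*Proof of Theorem 2.3(1).* Feige [16] showed that the following task is NP-hard for every fixed $\epsilon>0$. Given sets whose union is $\{1,\dots,N\}$ and an integer $c$, distinguish whether $c$ of the sets cover everything, or any $c$ of them cover at most $(1-1/\mathrm e+\epsilon/2)N$ elements.

Put $t=\lceil2/\epsilon\rceil$. Create a root $r$, a node $z_0$, and an arc $r\to z_0$. For each $j\le t$ create $c$ *slots*. A slot has one *selector* for each set, and one further node $z$. Each selector has a free self-loop, an arc from $r$, and an arc to the node $z$ of its slot. The nodes $r$, $z_0$ and $z$ have zero diagonal entries.

For each $j$ and each element $u$, create a node $(j,u)$ with known diagonal entry $-u$. It receives an arc from every selector in the slots of $j$ whose set contains $u$. Thus $k=tN$.

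An admissible set contains $r$. If it misses a slot, the node $z$ of that slot is matched from a selector, which must in turn be matched from $r$. This can happen for only one slot, and it forces $z_0$ into the set. On the other hand, $r$ together with one selector per slot is admissible. Hence $b(A)=tc+1$. An admissible set of this size has at most one node in each slot and no node $(j,u)$.

If $c$ sets cover everything, select them for every $j$. For each $u$, the nodes $(j,u)$ can be matched from distinct chosen selectors. So $d_{-u}=0$, and $f=k$ by Proposition 3.4.

Otherwise, consider an assignment for the value $-u$. A node $(j,u)$ that avoids its loop is matched from a selector. That selector is either chosen or matched from $r$, and the latter occurs at most once. Summing over $u$,
$$f\le t(1-1/\mathrm e+\epsilon/2)N+N\le(1-1/\mathrm e+\epsilon)k.\qquad∎$$

### 5.2 An exchange procedure

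Moving one input can force the inputs of many sources to move along an alternating path. This is what makes the instances of Section 4 hard. With free couplings, however, the position of a lone input inside a source has a limited effect. We show that the effect is bounded by a quantity that every admissible set collects anyway. We can then search over sets in which those positions are left unspecified.

#### 5.2.1 Virtual inputs

For a source $S$, let $m_{S,\lambda}$ be the least $\lambda$-cost of a perfect matching between $S_{\rm src}$ and $S_{\rm dst}$, with all loops available. Put
$$\gamma_{S,\lambda}=|S\cap K_\lambda|-m_{S,\lambda},\qquad\gamma_S=\sum_\lambda\gamma_{S,\lambda}.$$

Add a *virtual input* $w_S$, joined to every destination of $S$ by an edge of $\lambda$-cost $\gamma_{S,\lambda}$. This extends $d_\lambda$ to sets $X$ of ordinary and virtual inputs. Define
$$\phi(X)=k-\sum_\lambda d_\lambda(X).$$
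The function $\phi$ can be computed by minimum-cost matching. It takes integer values in $[0,k]$ and agrees with $f$ on admissible sets. We write $X+c$ for $X\cup\{c\}$.

**Lemma 5.1.** *The function $\phi$ is monotone and submodular, and $\sum_S\gamma_S\le\phi(\emptyset)$. For every source $S$ and every $c\in S$:*

- *(a) if $w_S\notin X$, then $\phi(X+c)\le\phi(X+w_S)+\gamma_S$;*
- *(b) if $X$ contains neither $w_S$ nor a node of $S$, then $\phi(X+w_S)\le\phi(X+c)$.*

*Proof.* Monotonicity is clear. For the bound on $\phi(\emptyset)$, use the optimal matching inside each source and loops elsewhere. For (a), let $w_S$ take over the destination matched to $c$.

For submodularity, take optimal assignments $M$ for $X\cup Y$ and $M'$ for $X\cap Y$. Both cover all destinations. Each path of $M\triangle M'$ therefore has one end covered only by $M$ and one end covered only by $M'$. Elements of $X\triangle Y$ occur only as ends of the first kind.

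Exchange $M$ and $M'$ on the paths that end in $Y\setminus X$. This gives an $X$-assignment and a $Y$-assignment of the same total cost. Hence
$$d_\lambda(X)+d_\lambda(Y)\le d_\lambda(X\cup Y)+d_\lambda(X\cap Y).$$

For (b), fix $\lambda$ and an optimal assignment for $X+w_S$. We may assume that it matches $w_S$ to some $c'_{\rm dst}$. No arc enters $S$, so the other destinations of $S$ are matched to all of $S_{\rm src}$ except one node $x_{\rm src}$. Call this part of the assignment $M_1$.

Take a simple path from $c$ to $c'$ in $S$. Let $M_2$ consist of its edges, the loop at $c'$, and the loops at the nodes of $S$ off the path. Its cost is at most $|S\cap K_\lambda|$.

In the multigraph $M_1+M_2$, the nodes $c_{\rm dst}$ and $x_{\rm src}$ have degree one. All other nodes of $S_{\rm src}\cup S_{\rm dst}$ have degree two. So the multigraph consists of one odd path and some even cycles. It splits into a perfect matching and a matching $M_3$ that misses exactly $c_{\rm dst}$ and $x_{\rm src}$. The perfect matching costs at least $m_{S,\lambda}$, whence
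$$\operatorname{cost}(M_3)\le\operatorname{cost}(M_1)+\gamma_{S,\lambda}.$$
Replace $M_1$ and the edge at $w_S$ by $M_3$ and the edge at the input $c$. The cost does not increase. ∎

#### 5.2.2 The algorithm

We may assume $b\le n-|F|$. By monotonicity it suffices to consider admissible sets of size exactly $b$.

Call a source *tight* for $I$ if it contains exactly one node of $I$. The *outline* $\bar I$ is obtained from $I$ by replacing that node with $w_S$ in every tight source $S$. Applying Lemma 5.1(b) one source at a time gives
$$\phi(\bar I)\le f(I). \tag{2}$$

Fix an integer $p\ge1$.

> **Exchange algorithm.**
>
> 1. Start with any admissible set $I$ of size $b$.
> 2. Look for an admissible $I'$ of size $b$ with $|\bar I\triangle\overline{I'}|\le10p$ and $\phi(\overline{I'})>\phi(\bar I)$.
> 3. If there is none, return $I$. Otherwise replace $I$ by $I'$ and go to step 2.

**Proposition 5.2.** *The exchange algorithm can be implemented in $n^{O(p)}$ operations.*

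**Theorem 5.3.** *Its output satisfies $f(I^*)\le(2+2/p)f(I)$ for every admissible $I^*$ of size $b$.*

Together these prove Theorem 2.3(2), on taking $p=\lceil1/\epsilon\rceil$.

*Proof of Proposition 5.2.* There are at most $k$ improvements, and each step examines $n^{O(p)}$ candidate outlines. A candidate must have size $b$ and avoid $F$. In each source $S$ it must contain either $w_S$ alone, or at least two nodes and no $w_S$.

Such a candidate is the outline of an admissible set exactly when the destinations outside it can be matched in the following graph. Take the splitting, and join each virtual input $w_S$ of the candidate to the destinations of $S\setminus F$. The matching supplies the unspecified nodes. An unmatched $w_S$ may be replaced by any node of $S\setminus F$. ∎

#### 5.2.3 Analysis

We begin with an exchange property of the matching condition.

**Lemma 5.4.** *Let $I$ and $I^*$ be admissible sets of equal size. There is a bijection $\beta:I\setminus I^*\to I^*\setminus I$ such that $(I\setminus Y)\cup\beta(Y)$ satisfies condition 2 of Theorem 3.1 for every $Y\subseteq I\setminus I^*$.*

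*Proof.* Take matchings $M$ and $M^*$ that cover exactly the destinations outside $I$ and outside $I^*$. The destinations that end paths of $M\triangle M^*$ are those of $I\triangle I^*$. A path with two such ends has one in each of $I\setminus I^*$ and $I^*\setminus I$. Let $\beta$ pair these ends, and pair the remaining nodes arbitrarily. Switching $M$ along the paths that end in $Y\cup\beta(Y)$ gives the required matching. ∎

For $Y\subseteq Z$ write
$$\Delta_Z(X,Y)=\phi(Z\cup X)+\phi(Z\setminus Y)-2\phi(Z).$$
Submodularity and monotonicity give
$$\Delta_Z(X,Y)\le\phi\big((Z\setminus Y)\cup X\big)-\phi(Z). \tag{3}$$
For pairwise disjoint sets $Y_j\subseteq Z$ they also give
$$\Delta_Z\Big(\bigcup_jX_j,\bigcup_jY_j\Big)\le\sum_j\Delta_Z(X_j,Y_j). \tag{4}$$

*Proof of Theorem 5.3.* Let $I$ be the output and put $Z=\bar I$. Tightness refers to $I$. Call a source *double* if it contains exactly two nodes of $I$. Let $\gamma^{(1)}$ and $\gamma^{(2)}$ be the sums of $\gamma_S$ over the tight and the double sources, respectively.

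*Step 1: splitting the difference into short exchanges.* Form a digraph with one vertex for each source and one further vertex for all remaining nodes. For each $i\in I\setminus I^*$, draw an arc from the vertex containing $i$ to the vertex containing $\beta(i)$. At a source $S$, out-degree minus in-degree equals $|I\cap S|-|I^*\cap S|$.

Decompose the arcs into simple cycles and simple paths, so that the number of paths starting or ending at each vertex equals its surplus or deficit. Since $I^*$ meets every source:

- no path starts at a tight source $S$, and exactly $|I^*\cap S|-1$ paths end there;
- at most one path starts at a double source.

Give each double source weight $\gamma_S$ and every other vertex weight zero. Along each path or cycle, list the non-tight vertices in order, omitting the ends of paths. Divide the list into consecutive groups of $p$ and a shorter remainder. Cut at a lightest vertex of each full group.

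A double source has out-degree at most two, so it occurs in at most two lists. The cuts therefore have total weight at most $2\gamma^{(2)}/p$.

Each resulting *piece* is a simple path or cycle with at most $3p$ non-tight vertices. Put $\kappa_P=\gamma_S$ if the piece $P$ is a path starting at a double source $S$, and $\kappa_P=0$ otherwise. Then
$$\sum_P\kappa_P\le(1+2/p)\,\gamma^{(2)}. \tag{5}$$

Let $I_P$ result from $I$ by making the exchanges in $P$. Only the first vertex of a path has its number of inputs reduced, by one, and that vertex is not tight. So $I_P$ still meets every source, and it is admissible by Lemma 5.4.

A tight source through which $P$ passes remains tight. Each non-tight vertex of $P$ changes at most two elements of the outline, except that each end of $P$ may change three. Thus $|\overline{I_P}\triangle Z|\le10p$. Since the algorithm has stopped,
$$\phi(\overline{I_P})\le\phi(Z). \tag{6}$$

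Let $Y_P$ and $X_P$ be the sets of nodes that $P$ removes and adds outside the tight sources. If $P$ is a path ending at a tight source, also put its last added node into $X_P$.

*Step 2: pieces that do not end at a tight source.* Here $\overline{I_P}$ equals $(Z\setminus Y_P)\cup X_P$, with one exception. If $P$ starts at a double source, the remaining node of that source becomes virtual. By Lemma 5.1(a), (6) and (3),
$$\Delta_Z(X_P,Y_P)\le\kappa_P. \tag{7}$$

*Step 3: pieces that end at a tight source.* Let $S$ be a tight source at which at least one piece ends. Let $c$ be its node in $I$, and put
$$Z^-=Z\setminus\{w_S\},\qquad Z^+=Z^-+c .$$
Lemma 5.1(b) gives $\phi(Z)\le\phi(Z^+)$.

A piece $P$ ending at $S$ is simple, so it keeps $c$ and adds a second node to $S$. The argument of Step 2 now gives
$$\Delta_{Z^+}(X_P,Y_P)\le\phi(Z)-\phi(Z^+)+\kappa_P .$$

Let $X_S$ and $Y_S$ be the unions of the $X_P$ and of the $Y_P$ over these pieces, and let $\kappa_S$ be the sum of their $\kappa_P$. The term $\phi(Z)-\phi(Z^+)$ is nonpositive, so in applying (4) we may keep just one copy of it:
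$$\Delta_{Z^+}(X_S,Y_S)\le\phi(Z)-\phi(Z^+)+\kappa_S .$$

By submodularity and monotonicity,
$$\begin{aligned}
\phi(Z\cup X_S)&\le\phi(Z^+\cup X_S)+\phi(Z)-\phi(Z^-),\\
\phi(Z^-\setminus Y_S)&\le\phi(Z^+\setminus Y_S)-\phi(Z^+)+\phi(Z^-).
\end{aligned}$$
Adding these and subtracting $2\phi(Z)$ yields
$$\Delta_Z(X_S,\,Y_S+w_S)\le\Delta_{Z^+}(X_S,Y_S)+\phi(Z^+)-\phi(Z)\le\kappa_S. \tag{8}$$

*Step 4: summation.* The removed sets in (7) and (8) are pairwise disjoint. Let $X$ be the union of all the $X_P$. By (4), (5) and monotonicity,
$$\phi(Z\cup X)+\phi(\emptyset)\le2\phi(Z)+(1+2/p)\,\gamma^{(2)} .$$

The set $Z\cup X$ contains all of $I^*$ except one node in each tight source $S$, and it contains each such $w_S$. Repeated use of Lemma 5.1(a) gives
$$f(I^*)\le\phi(Z\cup X)+\gamma^{(1)}.$$

Finally, $\gamma^{(1)}+\gamma^{(2)}\le\phi(\emptyset)\le\phi(Z)$. Together with (2), this gives
$$f(I^*)\le2\phi(Z)+\frac2p\,\gamma^{(2)}\le\Big(2+\frac2p\Big)\phi(Z)\le\Big(2+\frac2p\Big)f(I).\qquad∎$$

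If $G(A)$ is acyclic apart from self-loops, every source is a single node and belongs to every admissible set. Lemma 5.4 then shows that the admissible sets of size $b$ are the bases of a matroid. Over a matroid, a monotone submodular function can be maximized within a factor $1-1/\mathrm e$ in expectation by a randomized polynomial-time algorithm [15]. So the constant in Theorem 2.3(1) is attained on these networks. Whether it is attained on all networks remains open.
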